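\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{The Optimal Rate of Global Boundary Stabilization for the BBM-Burgers Equation: Explicit Feedback and Rigidity of Faster Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast boundary controls can drive the nonlinear Benjamin-Bona-Mahony-Burgers equation, with dispersion $\mu>0$ and viscosity $\nu>0$, to a constant state $w_d$. For $w_d\ne-1$, an explicit dynamic Neumann feedback, which switches at most once, gives decay $O(e^{-\nu t/\mu})$ in $H^1$ for every $H^1$ initial state. Conversely, a trajectory with a larger decay exponent must start from a real-analytic state. If that state extends to a bounded real-analytic function on $\R$, then the trajectory is the restriction of the uncontrolled solution on the whole line. If the extension is periodic, then the trajectory is identically $w_d$. No bound or structure is imposed on the controls. In particular, the best decay exponent is exactly $\nu/\mu$ for each individual trigonometric polynomial other than $w_d$. For $\nu=0$, no such state can be stabilized at any exponential rate.
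\end{abstract}

\section{Introduction}
We study the Benjamin-Bona-Mahony-Burgers (BBM-B) equation on the unit interval with two Neumann controls $v_0$ and $v_1$:
\begin{align}
&u_t-\mu u_{xxt}-\nu u_{xx}+u_x+uu_x=0,\qquad (x,t)\in(0,1)\times(0,\infty),\label{bbm}\\
&u_x(0,t)=v_0(t),\quad u_x(1,t)=v_1(t),\qquad t>0,\label{bc}\\
&u(x,0)=u_0(x),\qquad x\in(0,1).\label{ic}
\end{align}
Here $\mu>0$, $\nu\ge0$, and all functions are real. The case $\nu=0$ is the long wave model of \cite{BBM}. Every constant $w_d$ solves \eqref{bbm}, and we ask how quickly the controls can bring $u$ to it.

For Burgers' equation ($\mu=0$), global stabilization by nonlinear boundary feedback is due to Krstic \cite{Krstic}; see also \cite{BK}. That equation is locally null controllable \cite{FI}, so it has no largest decay rate. For the BBM-B equation, Kundu and Pani \cite{KP} obtained global decay like $e^{-\alpha t}$ with a cubic Neumann feedback, for the solution and for its finite element approximation. Their exponent satisfies
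\begin{equation}\label{kp}
\alpha\le\frac12\min\Big\{\frac{\nu}{\mu+1},\frac{\nu}{2\mu+\nu}\Big\},
\end{equation}
and they point out that dispersion lowers it. This leaves open how much of the loss is caused by the chosen feedback and how much by the equation.

Most of the related control theory concerns $\nu=0$. Micu \cite{Micu} proved that the linearized equation with one boundary control is approximately controllable, but that no nonzero finite combination of eigenfunctions can be driven to zero in finite time. Rosier and Zhang \cite{RZ} obtained exact controllability and exponential stabilization on the circle with a moving control. Rosier \cite{Rosier} introduced a dissipative boundary feedback. Weak convergence to zero under that feedback was recently established in \cite{CGN}, as a consequence of a unique continuation theorem.

For a linear system, an accumulation point of the spectrum limits the uniform rate that finitely many controls can achieve; see \cite{Triggiani}, and \cite{CRR} for a fluid model. For the linearized BBM-B equation this point is $-\nu/\mu$. That argument gives no information about a particular smooth initial state. Nor does it apply to the nonlinear equation with large controls, and in other problems large controls do overcome linear obstructions \cite{Coron}. We show that here they do not, for explicit classes of initial states. To our knowledge, the following results are new.
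\begin{itemize}
\item For $\nu>0$ and $w_d\ne-1$, an explicit feedback with at most one switch stabilizes every $H^1$ state at the endpoint rate $e^{-\nu t/\mu}$ (Theorem \ref{thm:stab} and Remark \ref{rem:a}).
\item For $\nu\ge0$, a decay exponent larger than $\nu/\mu$ forces $u_0$ to be real-analytic. If $u_0$ has a bounded real-analytic extension to $\R$, the only trajectory that can have such an exponent is the uncontrolled solution on the line. If the extension is periodic and $u_0\not\equiv w_d$, there is none (Theorem \ref{thm:rigid}).
\item For $\nu>0$, the best exponent for an individual state $u_0\not\equiv w_d$ in $H^1$ is therefore $\nu/\mu$ in three cases: $u_0$ is not analytic; $u_0$ has a periodic analytic extension; or $u_0$ is a polynomial whose degree is even or whose leading coefficient is negative (Theorem \ref{thm:opt}). Some restriction on $u_0$ is necessary (Example \ref{ex:fast}).
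\end{itemize}

The lower bound treats $x$ as the evolution variable, as in the flatness method \cite{LMR}. Fast decay makes the equation an ordinary differential equation in $x$ on a space of decaying functions of $t$. This extends the late part of the trajectory to a region $t\ge C(1+|x|)$. Positivity of the quadratic flux then prevents blow-up in the rest of the half-plane. For bounded data, the resulting solution on the line grows slowly enough to be unique, so it cannot depend on the control.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2$, and $\norm{z}_1^2=\norm{z}^2+\mu\norm{z_x}^2$. The letter $C$ denotes a constant that may change from line to line. Put
\[
w=u-w_d,\qquad w_0=u_0-w_d,\qquad a=1+w_d,\qquad f(w)=aw+\tfrac12w^2 .
\]
Then \eqref{bbm} becomes
\begin{equation}\label{w}
w_t-\mu w_{xxt}-\nu w_{xx}+f(w)_x=0 .
\end{equation}
A \emph{trajectory} on a product of an open space interval and a time interval is a continuous function that satisfies \eqref{w} in the sense of distributions in the interior. No boundary condition is imposed. Thus any solution in $C([0,\infty);H^1)$ is a trajectory, whatever boundary control produced it.

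The weak form of the controlled problem is
\begin{equation}\label{weak}
(w_t,\chi)+\mu(w_{xt},\chi_x)+\nu(w_x,\chi_x)+(f(w)_x,\chi)=g_1\chi(1)-g_0\chi(0)\qquad\forall\chi\in H^1,
\end{equation}
where $g_i=\mu v_i'+\nu v_i$. We prescribe $g_0$ and $g_1$ in feedback form, so the Neumann data are outputs of first order filters. We use two laws. The first is Rosier's \cite{Rosier}, adapted to the drift $a$:
\begin{equation}\label{law1}
g_0=\Big(\frac a2+1\Big)w(0,t)+\frac13w^2(0,t),\qquad g_1=\Big(\frac a2-1\Big)w(1,t)+\frac13w^2(1,t).
\end{equation}
The second is
\begin{equation}\label{law2}
g_0=\int_0^1\cosh\Big(\frac{x}{\sqrt\mu}\Big)\Big(\frac\nu\mu\,w-f(w)_x\Big)\,dx,\qquad g_1=0 .
\end{equation}

Theorems are stated in the variables above. In the lemmas and proofs we divide $x$ and $t$ by $\sqrt\mu$. This leaves $g_0,g_1$ unchanged, and replaces $\mu$ by $1$, $\nu$ by $\kappa=\nu/\sqrt\mu$, and $(0,1)$ by $(0,L)$ with $L=1/\sqrt\mu$. The factor $e^{-\nu t/\mu}$ becomes $e^{-\kappa t}$, and \eqref{w} takes the form
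\begin{equation}\label{eq}
(1-\partial_x^2)(w_t+\kappa w)=\kappa w-f(w)_x .
\end{equation}

We use the following standard facts about an equation $Y'=F(Y)+h(s)$ in a real Banach space, where $F$ is a continuous polynomial map and $h$ is real-analytic on an open interval $\Omega$ (see \cite[Chapter X]{Dieudonne}). The Cauchy problem has a unique maximal solution, and this solution is real-analytic. It can be continued past any point of $\Omega$ as long as it stays bounded on approaching that point.

Section 2 proves the stabilization result. Section 3 treats faster trajectories and identifies the optimal exponent. Section 4 contains examples, and Section 5 lists the cases that remain open.

\section{Stabilization at the rate $\nu/\mu$}
In this section $\kappa>0$. The weak form \eqref{weak} says that $y=w_t+\kappa w$ is the unique solution in $H^2(0,L)$ of
\begin{equation}\label{neu}
y-y_{xx}=\kappa w-f(w)_x,\qquad y_x(0)=g_0,\qquad y_x(L)=g_1 .
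\end{equation}
With either feedback law, $w\mapsto y$ is a continuous polynomial map from $H^1$ to $H^2$. Each closed loop is therefore an ordinary differential equation in $H^1$, and its solution exists as long as it remains bounded. Moreover,
\[
w(t)=e^{-\kappa t}w_0+\int_0^te^{-\kappa(t-s)}y(s)\,ds .
\]
Hence for $w_0\in H^2$ the solution stays in $H^2$, and its Neumann traces $v_i$ are continuous solutions of $v_i'+\kappa v_i=g_i$.

\begin{lemma}\label{lem:energy}
Let $w_0\in H^1$. Under \eqref{law1} the solution is global, and
\[
\norm{w(t)}_1\le e^{-\alpha_0t}\norm{w_0}_1,\qquad \alpha_0=\min\Big\{\frac1{2L},\frac{\kappa}{1+L^2}\Big\}.
\]
\end{lemma}
\begin{proof}
Take $\chi=w$ in \eqref{weak}. Since $(f(w)_x,w)=[aw^2/2+w^3/3]_0^L$, we obtain
\[
\frac12\frac{d}{dt}\norm{w}_1^2+\kappa\norm{w_x}^2+w^2(0,t)+w^2(L,t)=0 .
\]
The claim follows from $\norm{w}_1^2\le2Lw^2(0,t)+(1+L^2)\norm{w_x}^2$.
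\end{proof}

To analyze \eqref{law2}, introduce the Volterra operator
\[
(\V r)(x)=-\int_x^L\sinh(\xi-x)\,r(\xi)\,d\xi ,
\]
which is bounded from $L^2$ to $H^2$. The function $y=\V r$ is the unique solution of $y-y_{xx}=r$ with $y(L)=y_x(L)=0$. It satisfies $y_x(0)=\int_0^L\cosh(\xi)\,r(\xi)\,d\xi$. Comparing with \eqref{neu}, we see that the closed loop under \eqref{law2} is
\begin{equation}\label{closed}
w_t+\kappa w=Bw-\V(ww_x),\qquad Bz:=\V(\kappa z-az_x).
\end{equation}

\begin{lemma}\label{lem:semigroup}
If $a>0$, there is $C_1\ge1$ such that $\norm{e^{tB}z_0}_1\le C_1\norm{z_0}_1$ for all $t\ge0$ and $z_0\in H^1$.
\end{lemma}
\begin{proof}
The function $e^{\kappa(x-L)/a}$ lies in the kernel of $B$. After subtracting $z_0(L)$ times this function, we may assume $z_0(L)=0$. Let $z=e^{tB}z_0$. Then $z_t\in H^2$ and
\[
z_t-z_{xxt}=\kappa z-az_x,\qquad z_t(L,t)=z_{xt}(L,t)=0 .
\]
In particular $z(L,t)=0$. Set $Z=\int_L^xz\,d\xi$ and $M=Z-Z_{xx}$. Since $Z$ and $Z_x$ vanish at $L$, we have $Z=\V M$. Thus $\norm{M}$ and $\norm{z}_1$ are equivalent.

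Integrating the equation from $L$ to $x$ gives $M_t=\kappa Z-aZ_x$. Multiply by $2e^{\sigma x}M$ and integrate by parts to obtain
\begin{align*}
\frac{d}{dt}\int_0^Le^{\sigma x}M^2dx={}&-(\kappa\sigma^2-a\sigma-2\kappa)\int_0^Le^{\sigma x}Z^2dx-(a\sigma-2\kappa)\int_0^Le^{\sigma x}Z_x^2\,dx\\
&-\Big(aZ_x^2-2\kappa ZZ_x+(\kappa\sigma-a)Z^2\Big)\Big|_{x=0}.
\end{align*}
Choose $\sigma=a/\kappa+2\kappa/a$. Then $\kappa\sigma^2-a\sigma-2\kappa=4\kappa^3/a^2$ and $a\sigma-2\kappa=a^2/\kappa$. The quadratic form at $x=0$ equals $a(Z_x-\kappa Z/a)^2+\kappa^2Z^2/a$. Hence the weighted integral of $M^2$ does not increase, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:local}
If $a>0$, there is $\delta>0$ such that, for $\norm{w_0}_1\le\delta$, the solution under \eqref{law2} is global and satisfies $\norm{w(t)}_1\le2C_1e^{-\kappa t}\norm{w_0}_1$.
\end{lemma}
\begin{proof}
By \eqref{closed}, $z=e^{\kappa t}w$ solves $z_t=Bz-e^{-\kappa t}\V(zz_x)$. There is $C_2$ with $\norm{\V(zz_x)}_1\le C_2\norm{z}_1^2$. Duhamel's formula and Lemma \ref{lem:semigroup} give
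\[
\norm{z(t)}_1\le C_1\norm{w_0}_1+C_1C_2\int_0^te^{-\kappa s}\norm{z(s)}_1^2\,ds .
\]
Let $\delta=\kappa/(8C_1^2C_2)$. If $\norm{z}_1\le2C_1\norm{w_0}_1$ on $[0,t]$, the right side is at most $\frac32C_1\norm{w_0}_1$. By continuity, the assumed bound holds for all time.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $\mu,\nu>0$ and $w_d>-1$. There are $\delta,C,r>0$, depending only on $\mu,\nu,w_d$, with the following property. Given $w_0\in H^1(0,1)$, use \eqref{law1} until the first time $t_*\ge0$ at which $\norm{w(t_*)}_1\le\delta$, and use \eqref{law2} from then on. Then \eqref{weak} has a unique piecewise $C^1$ solution $w\in C([0,\infty);H^1)$, and
\[
\norm{w(t)}_1\le C\big(1+\norm{w_0}_1\big)^r\,e^{-\nu t/\mu}\,\norm{w_0}_1\qquad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
Take $\delta$ from Lemma \ref{lem:local}. By Lemma \ref{lem:energy}, $e^{\alpha_0t_*}\le\max\{1,\norm{w_0}_1/\delta\}$, and $\norm{w(t)}_1\le\norm{w_0}_1$ for $t\le t_*$. Lemma \ref{lem:local} applies from time $t_*$ on. Hence, for every $t\ge0$,
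\[
\norm{w(t)}_1\le2C_1e^{-\kappa(t-t_*)}\norm{w_0}_1\le2C_1\max\{1,\norm{w_0}_1/\delta\}^{\kappa/\alpha_0}e^{-\kappa t}\norm{w_0}_1 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:a}
The map $w(x,t)\mapsto-w(L-x,t)$ changes $a$ into $-a$. So the theorem also holds for $w_d<-1$, with the reflected feedback.

For $w_d=-1$ we obtain every exponent $0<\gamma<\kappa$. Indeed, $B=\kappa\V$ in this case. The operator $\V$ has spectral radius zero on $L^2$ and maps $L^2$ boundedly into $H^1$, so $B$ has spectral radius zero on $H^1$. Thus $e^{t(B-\kappa+\gamma)}$ is bounded for $t\ge0$. The proofs of Lemma \ref{lem:local} and Theorem \ref{thm:stab} then apply to $z=e^{\gamma t}w$, with constants depending on $\gamma$.
\end{remark}

\section{Trajectories with faster decay}
In this section $\kappa\ge0$ and $a\in\R$ are arbitrary, and $I$ is any bounded open interval. After a translation, assume that $0\in I\subset(-R_0,R_0)$.

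A continuous function $w$ is a trajectory if and only if, for every test function $\chi=\chi(x)$,
\begin{equation}\label{test}
\Big(\frac{d}{dt}+\kappa\Big)(w,\chi-\chi'')=\kappa(w,\chi)+(f(w),\chi').
\end{equation}
In particular, trajectories on adjacent time intervals can be joined if they agree at the common time. Define
\[
(Jg)(t)=\int_0^te^{-\kappa(t-s)}g(s)\,ds .
\]
With $w_0=w(\cdot,0)$, equation \eqref{test} is equivalent to
\begin{equation}\label{duh}
(1-\partial_x^2)\big(w-e^{-\kappa t}w_0\big)=\kappa Jw-\partial_xJf(w),
\end{equation}
understood in distributions in $x$ for each $t$.

\subsection{Continuation in space}
The first lemma concerns a bounded time interval. It is here that the sign of the nonlinearity prevents blow-up in the $x$ direction.

\begin{lemma}\label{lem:cont}
Let $w$ be a trajectory on $I\times[0,T]$. Suppose that $w(\cdot,0)$ and $w(\cdot,T)$ extend to real-analytic functions $w_0$ and $w_T$ on an open interval $\Omega\supset I$. Then $w$ extends to a trajectory on $\Omega\times[0,T]$ with these initial and final values, and $x\mapsto w(x,\cdot)$ is real-analytic from $\Omega$ to $C[0,T]$.
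\end{lemma}
\begin{proof}
The function $a+w$ solves the same equation with flux $w^2/2$, so we may assume $a=0$. Put $m_0=w_0-w_0''$, $m_T=w_T-w_T''$ and $q=w_x-J(w^2/2)$. By \eqref{duh},
\begin{equation}\label{S}
w_x=q+J(w^2/2),\qquad q_x=w-\kappa Jw-e^{-\kappa t}m_0(x).
\end{equation}
Thus $q_x$ is continuous on $I\times[0,T]$. For a fixed $\chi\in C_c^\infty(I)$ with $\int\chi=1$, the function
\[
\langle q,\chi\rangle=-(w,\chi')-(J(w^2/2),\chi)
\]
is continuous in $t$. Hence $q$ is continuous, and $(w,q)$ is a $C^1$ solution of \eqref{S}, regarded as an ordinary differential equation in $C[0,T]^2$.

Let $\Omega'\subset\Omega$ be the maximal interval of this solution. It is real-analytic there, so the identity theorem gives $w(x,0)=w_0(x)$ and $w(x,T)=w_T(x)$ on $\Omega'$. Since \eqref{S} implies \eqref{duh}, it is a trajectory. It remains to show that $\Omega'=\Omega$.

Set
\[
N(x)=\frac12\int_0^Te^{-\kappa(T-s)}w^2(x,s)\,ds\ge0 .
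\]
At $t=T$, the first equation in \eqref{S} reads $N=w_T'-q(\cdot,T)$. The second then gives
\[
N'=\kappa(Jw)(\cdot,T)+e^{-\kappa T}m_0-m_T\qquad\text{on }\Omega'.
\]
By the Cauchy-Schwarz inequality, $|(Jw)(x,T)|\le\sqrt{2TN(x)}\le N(x)+T/2$. Gronwall's inequality now bounds $N$ on $\Omega'\cap Q$ for each compact interval $Q\subset\Omega$. Furthermore,
\[
0\le J(w^2/2)(x,t)\le e^{\kappa T}N(x),\qquad0\le t\le T .
\]
On $\Omega'\cap Q$, we may therefore view \eqref{S} as a linear system with a bounded source. Its solution is bounded there. So no endpoint of $\Omega'$ lies in $\Omega$.
\end{proof}

In the next three lemmas, $w$ is a trajectory on $I\times[0,\infty)$ such that
\begin{equation}\label{fast}
\norm{w(t)}_{L^2(I)}\le Ce^{-\gamma t}\quad\text{for all }t\ge0,\qquad\text{where }\gamma>\kappa .
\end{equation}
Constants may depend on this trajectory.

\begin{lemma}\label{lem:tail}
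The function $w_0=w(\cdot,0)$ is real-analytic on $I$. Moreover, there are $b>0$ and $A\ge0$ with the following property. For $R\ge R_0$, put
\[
\tau_R=\frac{bR+\log(1+A)}{\gamma}.
\]
Then the restriction of $w$ to $t\ge\tau_R$ extends to a trajectory on $(-R,R)\times[\tau_R,\infty)$ that is real-analytic in $x$ and satisfies
\begin{equation}\label{tail}
|w(x,t)|\le e^{-\gamma(t-\tau_R)},\qquad|w_x(x,t)|\le b\,e^{-\gamma(t-\tau_R)} .
\end{equation}
\end{lemma}
\begin{proof}
For $\tau\ge0$, let $X_\tau$ be the Banach space of continuous functions on $[\tau,\infty)$ with finite norm $\sup_{t\ge\tau}e^{\gamma t}|g(t)|$. Multiplication is continuous on $X_\tau$. The operator
\[
(\K g)(t)=\int_t^\infty e^{\kappa(s-t)}g(s)\,ds
\]
has norm at most $1/(\gamma-\kappa)$ on $X_\tau$, and it commutes with restriction to later times.

Multiply \eqref{test} by $e^{\kappa t}$ and integrate from $t$ to $\infty$. The term at infinity vanishes by \eqref{fast}, so $w-w_{xx}=-\kappa\K w+\partial_x\K f(w)$. With $p=w_x+\K f(w)$, this becomes
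\begin{equation}\label{T}
w_x=p-\K f(w),\qquad p_x=w+\kappa\K w .
\end{equation}
Conversely, \eqref{T} implies \eqref{eq}, because $(\partial_t+\kappa)\K g=-g$.

We check that \eqref{T} holds in $X_0^2$. By \eqref{fast}, the quantities $\norm{p_x}_{L^2(I)}$, $\norm{\K f(w)}_{L^1(I)}$ and $\langle p,\chi\rangle$ are $O(e^{-\gamma t})$, with $\chi$ as in the previous proof. Hence so are, in turn, $\norm{p}_{L^\infty(I)}$, $\norm{w_x}_{L^1(I)}$ and $\norm{w}_{L^\infty(I)}$. It follows that $\K w$, $\K f(w)$ and $p$ are continuous functions of $(x,t)$. It also follows that the right sides of \eqref{T} are bounded in $X_0$, uniformly for $x\in I$. So $x\mapsto(w,p)$ is Lipschitz with values in $X_0^2$, and then $C^1$ by \eqref{T}.

The vector field in \eqref{T} is a continuous polynomial map. Hence this solution is real-analytic on $I$, and so is $w_0$.

Now give pairs the sum norm. Let $A$ be the norm in $X_0^2$ of $(w,p)$ at $x=0$, and put
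\[
b=1+\frac{\kappa+|a|+1}{\gamma-\kappa}.
\]
Solve \eqref{T} in $X_\tau^2$, with $\tau=\tau_R$, starting from the restriction of this pair. By uniqueness, the solution agrees with the given one on $I$. As long as its norm is at most $e^{\gamma\tau}$, we have $|w|\le1$ and hence $|f(w)|\le(|a|+1)|w|$. The norm of the right side of \eqref{T} is then at most $b$ times that of $(w,p)$. Therefore, for $|x|\le R$,
\[
\norm{(w,p)(x)}_{X_\tau^2}\le Ae^{b|x|}<e^{\gamma\tau}.
\]
By continuity, the solution exists and obeys this bound on all of $[-R,R]$. This proves \eqref{tail}.
\end{proof}

\begin{lemma}\label{lem:ext}
Suppose in addition that $w_0$ extends to a real-analytic function on $\R$. Then $w$ extends to a trajectory on $\R\times[0,\infty)$ with this initial value. The extension is real-analytic in $x$, its derivative $w_x$ is continuous, and \eqref{tail} holds whenever $R\ge R_0$, $|x|<R$ and $t\ge\tau_R$.
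\end{lemma}
\begin{proof}
By Lemma \ref{lem:tail}, $w(\cdot,\tau_R)$ extends analytically to $(-R,R)$. Apply Lemma \ref{lem:cont} with $\Omega=(-R,R)$ and $T=\tau_R$, and join the two pieces at time $\tau_R$. For each $t$, the extensions obtained for different $R$ are analytic in $x$ and agree on $I$. So they agree wherever both are defined. Let $R\to\infty$. Continuity of $w_x$ follows from Lemma \ref{lem:cont}, since $\tau_R\to\infty$.
\end{proof}

\subsection{Flux estimate and uniqueness on the line}
We next bound the extension as $|x|\to\infty$. The argument is of the test function type developed in \cite{MP}. It relies on the linear growth of $\tau_R$.

Fix $\psi\in C_c^\infty(I)$ with $\int\psi^2=1$, and put
\[
\varphi_y(x)=\psi^2(x-y),\qquad P(x)=\int_0^x(w_0-w_0'')\,d\xi .
\]

\begin{lemma}\label{lem:flux}
The extension of Lemma \ref{lem:ext} satisfies
\begin{equation}\label{flux}
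\frac14\int_0^\infty\!\!\int_\R w^2\varphi_y\,dx\,dt\le\int_\R P\varphi_y\,dx+C(1+|y|),\qquad y\in\R .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{tail}, $W=\int_0^\infty w\,dt$ and $n=\frac12\int_0^\infty w^2\,dt$ are continuous functions on $\R$. Integrating the equation over $t>0$ gives $(n+aW-\kappa W')'=w_0-w_0''$ in distributions. Hence $n+aW-\kappa W'=P+c$ for a constant $c$, and
\begin{equation}\label{id}
\int n\varphi_y=c+\int P\varphi_y-\int W(a\varphi_y+\kappa\varphi_y').
\end{equation}
Take $R=R_0+|y|$. On the support of $\varphi_y$, the Cauchy-Schwarz inequality and \eqref{tail} give
\[
|W|\le\sqrt{2\tau_R\,n}+1/\gamma .
\]
Also $|a\varphi_y+\kappa\varphi_y'|\le C|\psi(x-y)|$. The absolute value of the last integral in \eqref{id} is therefore at most
\[
C\sqrt{\tau_R}\Big(\int n\varphi_y\Big)^{1/2}+C\le\frac12\int n\varphi_y+C(1+|y|).
\]
Substituting this in \eqref{id} proves \eqref{flux}.
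\end{proof}

For $j\in\mathbb Z$, write $\langle j\rangle=1+|j|$.

\begin{lemma}\label{lem:uniq}
For each initial value there is at most one trajectory on $\R\times[0,T]$ that satisfies
\begin{equation}\label{growth}
\sup_{j\in\mathbb Z}\ \frac1{\langle j\rangle}\int_0^T\!\!\int_j^{j+1}w^2\,dx\,dt<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ and $\tilde w$ be two such trajectories. Put $z=w-\tilde w$ and $\beta=a+(w+\tilde w)/2$. By \eqref{duh},
\[
(1-\partial_x^2)z=\kappa Jz-\partial_xJ(\beta z).
\]
The norms of $Jz$ and $J(\beta z)$ in $L^1(j,j+1)$ are at most $C\langle j\rangle$, uniformly for $t\le T$. With $G(x)=\frac12e^{-|x|}$, the function
\[
\zeta=\kappa G*Jz-G'*J(\beta z)
\]
is therefore continuous and bounded by $C(1+|x|)$. Since $(1-\partial_x^2)(z-\zeta)=0$, we have $z-\zeta=h_1(t)e^x+h_2(t)e^{-x}$ with continuous $h_1,h_2$. The $L^2$ norm of $z-\zeta$ on $(j,j+1)\times(0,T)$ is at most $C\langle j\rangle$. Letting $j\to\pm\infty$ shows that $h_1=h_2=0$. Thus $z=\zeta$.

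Define
\[
\omega_j(t)=\max_{[j,j+1]}|z(\cdot,t)|,\qquad\beta_j(t)=\int_j^{j+1}(\kappa+|\beta|)\,dx,\qquad Y_j(t)=\int_0^t\omega_j^2\,ds .
\]
Then $\omega_j\le C\langle j\rangle$ and $\int_0^T\beta_j^2\,dt\le C\langle j\rangle$. The identity $z=\zeta$ gives
\[
\omega_j(t)\le C\sum_ke^{-|j-k|}\int_0^t\beta_k\omega_k\,ds .
\]
Apply the Cauchy-Schwarz inequality in $s$, and then in $k$, to obtain
\[
Y_j'\le C\sum_ke^{-|j-k|}\langle k\rangle Y_k .
\]
For $\frac14\le\lambda\le\frac12$ we have $e^{-\lambda\langle j\rangle-|j-k|}\le e^{-\lambda\langle k\rangle-|j-k|/2}$. Hence there is $C_3>0$ such that, for all these $\lambda$ and all $t\le T$,
\[
\sum_je^{-\lambda\langle j\rangle}Y_j'\le C_3\sum_k\langle k\rangle e^{-\lambda\langle k\rangle}Y_k .
\]
All the series converge uniformly. Choose $\lambda(t)=\frac14+C_3t$. Then $\sum_je^{-\lambda(t)\langle j\rangle}Y_j(t)$ is nonincreasing up to $t_1=\min\{T,1/(4C_3)\}$, and it vanishes at $t=0$. So every $Y_j(t_1)$ is zero. Restart the weight at $t_1$. Since $C_3$ is unchanged, finitely many such steps give $z=0$ on $[0,T]$.
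\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\mu>0$, $\nu\ge0$ and $w_d\in\R$. Let $I$ be a bounded open interval, and let $w$ be a trajectory on $I\times[0,\infty)$ such that
\[
\norm{w(t)}_{L^2(I)}\le Ce^{-\gamma t}\quad\text{for all }t\ge0,\qquad\text{where }\gamma>\nu/\mu .
\]
Then $w_0=w(\cdot,0)$ is real-analytic on $I$. If $w_0$ extends to a real-analytic function on $\R$, the following hold.
\begin{enumerate}
\item[(i)] The trajectory extends to $\R\times[0,\infty)$, and the extension is $O(e^{-\gamma t})$ uniformly on each bounded interval.
\item[(ii)] If $w_0$ is bounded on $\R$, then for every $T$ the extension is the unique trajectory on $\R\times[0,T]$ that starts from $w_0$ and satisfies \eqref{growth}. In particular, at most one trajectory on $I\times[0,\infty)$ starts from $w_0$ and has a decay exponent larger than $\nu/\mu$.
\item[(iii)] If $w_0$ is periodic, with any period, then $w\equiv0$.
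\item[(iv)] If $w_0$ is a nonconstant polynomial, then its degree is odd and its leading coefficient is positive.
\end{enumerate}
\end{theorem}
\begin{proof}
Analyticity and (i) follow from Lemmas \ref{lem:tail} and \ref{lem:ext}.

For (ii), integration by parts gives
\[
\int P\varphi_y=w_0'(0)+\int w_0\varphi_y'+\int\varphi_y(x)\int_0^xw_0\,d\xi\,dx\le C(1+|y|).
\]
Insert this in \eqref{flux} and integrate over $y\in[j-R_0,j+1+R_0]$. For $x\in[j,j+1]$, the integral of $\varphi_y(x)$ over these $y$ equals $1$. So \eqref{growth} holds for every $T$, and Lemma \ref{lem:uniq} gives uniqueness.

For (iii), let $\ell>0$ be a period of $w_0$. By (ii), both $w(x,t)$ and $w(x+\ell,t)$ satisfy \eqref{growth}. They have the same initial value, so they coincide by Lemma \ref{lem:uniq}. Thus $w$ is continuous in time with values in $H^1(\R/\ell\mathbb Z)$. Inverting $1-\partial_x^2$ on this circle in \eqref{duh} shows that $w$ is $C^1$ in time. The energy $E(t)=\int_0^\ell(w^2+w_x^2)\,dx$ then satisfies
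\[
0\ge E'(t)=-2\kappa\int_0^\ell w_x^2\,dx\ge-2\kappa E(t).
\]
Hence $E(0)\le e^{2\kappa t}E(t)$. By \eqref{tail} with $R>\ell$, the right side tends to zero as $t\to\infty$. So $E(0)=0$, and $E\equiv0$.

For (iv), let $c_dx^d$ be the leading term of $w_0$, with $d\ge1$. Then $\int P\varphi_y$ is a polynomial in $y$ with leading term $c_dy^{d+1}/(d+1)$. By \eqref{flux}, this polynomial is at least $-C(1+|y|)$ on $\R$. Hence $d+1$ is even and $c_d>0$.
\end{proof}

\begin{remark}
Every bounded trajectory on $\R\times[0,T]$ satisfies \eqref{growth}. So the extension in (ii) agrees with the usual solution of the Cauchy problem, for example when $w_0\in H^1(\R)$. Since $I$ is arbitrary, the theorem also applies to distributed controls that vanish on some fixed subinterval.
\end{remark}

For $u_0\in H^1(0,1)$, let $\gamma^*(u_0)$ be the supremum of the numbers $\gamma$ for which some trajectory on $(0,1)\times[0,\infty)$ starts from $u_0-w_d$ and satisfies $\norm{w(t)}\le Ce^{-\gamma t}$. The trajectory and the constant may depend on $u_0$ and $\gamma$.

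\begin{theorem}\label{thm:opt}
Let $\mu>0$, $w_d\in\R$ and $u_0\in H^1(0,1)$, with $u_0\not\equiv w_d$. Assume one of the following:
\begin{enumerate}
\item[(a)] $u_0$ is not real-analytic on $(0,1)$;
\item[(b)] $u_0$ extends to a periodic real-analytic function on $\R$;
\item[(c)] $u_0$ is a polynomial whose degree is even or whose leading coefficient is negative.
\end{enumerate}
If $\nu>0$, then
\[
\gamma^*(u_0)=\frac\nu\mu ,
\]
and for $w_d\ne-1$ the supremum is attained by the feedback of Section 2. If $\nu=0$, no trajectory starting from $u_0-w_d$ decays exponentially in $L^2(0,1)$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:rigid} excludes every exponent larger than $\nu/\mu$; constant polynomials fall under (b). Theorem \ref{thm:stab} and Remark \ref{rem:a} give the remaining assertions.
\end{proof}

\section{Examples}
The first example applies Theorem \ref{thm:opt}. The other two, written in the scaled variables, show why hypotheses on the initial state are needed.

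\begin{example}
The computations in \cite{KP} use two sets of data:
\[
u_0=20(0.5-x)^3,\ \ w_d=3,\ \ \mu=\nu=0.5;\qquad u_0=15\sin\pi x,\ \ w_d=5,\ \ \mu=\nu=0.1 .
\]
They satisfy (c) and (b), respectively. In both cases the feedback of Theorem \ref{thm:stab} gives the exponent $1$, and no control gives a larger one. The corresponding bounds in \eqref{kp} are $1/6$ and $1/22$. More generally, (b) covers all finite combinations of the eigenfunctions $\cos k\pi x$ and $\sin k\pi x$.
\end{example}

\begin{example}\label{ex:fast}
Analyticity on a long bounded interval is not an obstruction to fast decay. Fix $R>L$, $T>0$ and $\gamma>\kappa$. Let $h$ be continuous, with $h(0)=1$ and $h(t)=0$ for $t\ge T$. Solve \eqref{T} in $X_0^2$ with $(w,p)=(\varepsilon h,0)$ at $x=0$.

For small $\varepsilon>0$, the estimate in the proof of Lemma \ref{lem:tail}, with $\tau=0$, shows that the solution exists on $(-R,R)$. It vanishes for $t\ge T$, by uniqueness in $X_T^2$. Its initial value is real-analytic on $(-R,R)$ and equals $\varepsilon$ at $x=0$. Hence there are nonzero states on $(0,L)$ that reach zero in finite time.
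\end{example}

\begin{example}
For $\kappa=0$, periodicity cannot be replaced by boundedness in Theorem \ref{thm:rigid}(iii). If $s>a>0$, the solitary wave
\[
w(x,t)=3(s-a)\operatorname{sech}^2\Big(\tfrac12\sqrt{1-a/s}\,(x-st)\Big)
\]
decays exponentially on $(0,L)$. By part (ii), it is the only trajectory with this initial value that does so.
\end{example}

\section{Conclusion}
For $\nu>0$ and $w_d\ne-1$, the optimal exponent for global boundary stabilization of the BBM-B equation is $\nu/\mu$, and an explicit feedback attains it. The same number limits the decay of each state in Theorem \ref{thm:opt}, whatever control is applied. The following questions are not settled here.
\begin{itemize}
\item For $\nu>0$, is $\gamma^*(u_0)=\nu/\mu$ for every $u_0\not\equiv w_d$ that is real-analytic on $\R$? For bounded states, Theorem \ref{thm:rigid}(ii) reduces this to a question about the uncontrolled Cauchy problem. Polynomials of odd degree with positive leading coefficient also remain open.
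\item Can a continuous feedback without a switch attain the rate $\nu/\mu$ globally?
\item Does the finite element method of \cite{KP}, applied to \eqref{law1}--\eqref{law2}, preserve this rate uniformly in the mesh size?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BK} A. Balogh and M. Krstic, \emph{Burgers' equation with nonlinear boundary feedback: $H^1$ stability, well-posedness and simulation}, Math. Probl. Eng. 6 (2000), 189--200.
\bibitem{BBM} T. B. Benjamin, J. L. Bona and J. J. Mahony, \emph{Model equations for long waves in nonlinear dispersive systems}, Philos. Trans. Roy. Soc. London Ser. A 272 (1972), 47--78.
\bibitem{CGN} R. de A. Capistrano-Filho, V. H. Gonzalez Martinez and A. C. do Nascimento, \emph{Unique continuation for the periodic Benjamin-Bona-Mahony equation}, arXiv:2609.36204 (2026).
\bibitem{CRR} S. Chowdhury, M. Ramaswamy and J.-P. Raymond, \emph{Controllability and stabilizability of the linearized compressible Navier-Stokes system in one dimension}, SIAM J. Control Optim. 50 (2012), 2959--2987.
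\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.
\bibitem{Dieudonne} J. Dieudonn\'e, \emph{Foundations of Modern Analysis}, Academic Press, 1960.
\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{Krstic} M. Krstic, \emph{On global stabilization of Burgers' equation by boundary control}, Systems Control Lett. 37 (1999), 123--141.
\bibitem{KP} S. Kundu and A. K. Pani, \emph{Global stabilization of BBM-Burgers' type equations by nonlinear boundary feedback control laws: theory and finite element error analysis}, arXiv:1812.02084 (2018).
\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon, \emph{Motion planning for the heat equation}, Internat. J. Robust Nonlinear Control 10 (2000), 629--643.
\bibitem{Micu} S. Micu, \emph{On the controllability of the linearized Benjamin-Bona-Mahony equation}, SIAM J. Control Optim. 39 (2001), 1677--1696.
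\bibitem{MP} E. Mitidieri and S. I. Pohozaev, \emph{A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities}, Proc. Steklov Inst. Math. 234 (2001).
\bibitem{Rosier} L. Rosier, \emph{On the Benjamin-Bona-Mahony equation with a localized damping}, J. Math. Study 49 (2016), 195--204.
\bibitem{RZ} L. Rosier and B.-Y. Zhang, \emph{Unique continuation property and control for the Benjamin-Bona-Mahony equation on a periodic domain}, J. Differential Equations 254 (2013), 141--178.
\bibitem{Triggiani} R. Triggiani, \emph{On the stabilizability problem in Banach space}, J. Math. Anal. Appl. 52 (1975), 383--403.
\end{thebibliography}
\end{document}
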